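# Fisher Information Controls Preference Estimation Error for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal design for preference learning treats the inverse Fisher information as a proxy for estimation error. Schacht et al. (2025) support this with a bound on the mean squared error (MSE) matrix in the multinomial logit model. They assume a norm bound on the parameter, and also that the estimator is close to the truth for every realization of the data. We remove the second assumption. For every fixed design, we construct an estimator whose MSE matrix is at most $1+Ce^{CB}\xi$ times the inverse regularized Fisher information. Here $C$ is an absolute constant, $B$ is the feature diameter times the parameter radius, and $\xi\le B$ is a leverage computed from the design. There is no burn-in condition. For fixed $B$, the factor is bounded uniformly in the dimension, the number of queries and the number of alternatives, and it tends to one whenever $\xi\to0$. We also show that the regularized maximum likelihood estimator satisfies no such bound, and that the coefficient of $\xi$ must be exponential in $B$.

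## 1 Introduction

**Query design and Fisher information.** Human comparisons are expensive, so preference queries are often chosen to maximize a scalar function of the Fisher information. Schacht et al. (2025) take this approach to personalizing generative models. Their main statistical result (their Theorem 4.1) states that the regularized maximum likelihood estimator (MLE) $\hat\theta_\lambda$ satisfies

$$\mathbb E\big[(\hat\theta_\lambda-\theta^*)(\hat\theta_\lambda-\theta^*)^\top\big]\preceq(1-r)^{-4}I_\lambda(\theta^*)^{-1}.$$

A bound in the Loewner order controls all directions at once, and hence every A- and V-design criterion.

**The consistency assumption.** That theorem has two hypotheses. The first is $\lambda\|\theta^*\|^2\le1$. The second is $\|\hat\theta_\lambda-\theta^*\|_{I(\theta^*)}\le r<1$ for every outcome. When an identifiable design is replicated, the square of this distance converges in law to $\chi^2_d$, so the second hypothesis fails for all large samples. Other directional bounds for the MLE use a burn-in condition instead, which needs about $d^2$ queries for a well-conditioned design. The experiments of Schacht et al. use fewer queries than dimensions.

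> *Is the norm bound alone enough for the inverse Fisher information to control the error in every direction?*

**Our contributions.**

- We answer yes, for every fixed design, with a constant free of the dimension and the sample size (Theorem 4.1). The constant tends to one as the leverage tends to zero, at any rate.
- We extend the bound to the expected Fisher information of policy-generated queries (Corollary 4.2).
- We show that the regularized MLE must be replaced, because its constant is unbounded even as the leverage vanishes (Proposition 4.3).
- We show that no estimator avoids the exponential coefficient in our bound (Proposition 4.4).

## 2 Related Work

**Fixed-design bounds for logit models.** The closest results are those of Jun et al. (2021, Theorem 1) for the logistic MLE and Zhang et al. (2026, Theorem 3.2) for the regularized multinomial MLE. Both give confidence widths at the Fisher scale when the squared leverage is $O(1/d)$, up to logarithms. The bounds of Faury et al. (2020) need no burn-in but lose a factor $d$ in squared error. These works give exponential tails and a better dependence on $B$ than ours. Our gain is to remove the burn-in and the dimension factor together.

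Kayal et al. (2025) state a dimension-free interval for the regularized MLE in kernel logistic regression. Proposition 4.3 shows that such an interval cannot hold for all feature maps.

**Bias correction.** The bias of the MLE beyond $n\asymp d^2$ is well known (Portnoy, 1988; Sur and Candès, 2019). Lin et al. (2024) show that the jackknife extends the range to $n\gg d^{3/2}$, up to logarithms, for regular random designs. Li and Xu (2026) isolate the second-order bias for fixed pairwise designs and conjecture that Firth's correction is optimal in a similar range. For well-conditioned designs with bounded $B$, our estimator is efficient as soon as $n/d\to\infty$.

**Borrowed techniques.** Our estimator is a cross-fitted one-step estimator (Schick, 1986). Multiplying independent pilots to avoid quadratic bias follows Robins et al. (2008) and Newey and Robins (2018). Lemma A.2 combines online gradient descent (Zinkevich, 2003) with a one-step correction; related combinations appear in Bach and Moulines (2013) and Lee and Ma (2024). Lemma A.3 adapts the dyadic telescoping of paradifferential calculus (Bony, 1981; Meyer, 1981) to the spectrum of the design. We split the sample with the Kadison–Singer theorem of Marcus et al. (2015), in the arbitrary-rank form due independently to Cohen and to Brändén (2018).

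## 3 Problem Setting

### 3.1 Preference Feedback

A design consists of $n$ queries. Query $i$ offers $K$ alternatives with features $\phi_{i1},\dots,\phi_{iK}\in\mathbb R^d$, which may represent states or truncated trajectories. The answers are independent, with

$$\mathbb P_\theta(y_i=q)=\frac{\exp(\theta^\top\phi_{iq})}{\sum_{r}\exp(\theta^\top\phi_{ir})}.$$

For $\lambda>0$, the score and the information matrices are

$$S(\theta)=\sum_i(\phi_{iy_i}-\mathbb E_\theta\phi_{iy_i}),\qquad I(\theta)=\sum_i\operatorname{Cov}_\theta(\phi_{iy_i}),\qquad I_\lambda(\theta)=I(\theta)+\lambda I_d.$$

The parameter set is $\Theta=\{\theta:\lambda\|\theta\|^2\le1\}$. We write $\|v\|_A^2=v^\top Av$.

### 3.2 Two Design Quantities

Let $B>0$ and $\xi$ satisfy

$$B\ge\lambda^{-1/2}\max_{i,q,r}\|\phi_{iq}-\phi_{ir}\|,\qquad \xi=\max_{i,q,r}\|\phi_{iq}-\phi_{ir}\|_{I_\lambda(0)^{-1}}.$$

Both are known before any feedback is collected, and $\xi\le B$ always holds.

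## 4 Estimation Error Without a Consistency Assumption

### 4.1 The Upper Bound

**Theorem 4.1 (Fisher information controls the MSE).** *There is an absolute constant $C$ with the following property. For every design and every $\lambda>0$ there is an estimator $\hat\theta$, depending only on the design, $\lambda$ and the answers, such that for all $\theta^*\in\Theta$,*

$$\mathbb E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\top\big]\preceq\big(1+Ce^{CB}\xi\big)\,I_\lambda(\theta^*)^{-1}.$$

*Moreover, $\hat\theta-\theta^*=I_\lambda(\theta^*)^{-1}(S(\theta^*)-\lambda\theta^*)+R$, where*

$$\mathbb E[RR^\top]\preceq Ce^{CB}\xi^2\,I_\lambda(\theta^*)^{-1}.$$

For unit-norm features and $\lambda\ge1$, the factor is at most an absolute constant, whatever $n$, $d$, $K$ and the design are.

If the smallest eigenvalue of $I(0)$ is $\gamma$, then $\xi\le B\sqrt{\lambda/\gamma}$. So for fixed $B$ and $\lambda$, the MSE is at most $1+o(1)$ times the Cramér–Rao matrix $I(\theta^*)^{-1}$ whenever $\gamma\to\infty$. No relation between $\gamma$ and $d$ or $n$ is required.

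In the protocol of Schacht et al., policies $\pi_{1:K}$ in a finite Markov decision process generate $T$ independent episodes of $H$ queries before feedback is collected. Their ideal objective is a function of $I_\lambda(\pi_{1:K},\theta)=\mathbb E\,I_\lambda(\theta)$.

**Corollary 4.2 (Policy-generated queries).** *Suppose that $B$ is valid for every design the policies can generate. Then for all $\theta^*\in\Theta$, averaging over both queries and answers,*

$$\mathbb E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\top\big]\preceq(1+Ce^{CB}B)(1+HB^2)\,I_\lambda(\pi_{1:K},\theta^*)^{-1}.$$

### 4.2 What Cannot Be Improved

Let $\hat\theta_\lambda$ maximize the log-likelihood minus $\frac\lambda2\|\theta\|^2$.

**Proposition 4.3 (The regularized MLE fails).** *There is $c>0$ such that for every large integer $m$ there is a design with $K=2$, $\lambda=1$, $B=\sqrt2$ and $\xi^2\le27/m$, together with $\theta^*\in\Theta$ and a unit vector $v$, for which*

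$$v^\top I_\lambda(\theta^*)^{-1}v\le14/m\qquad\text{and}\qquad\mathbb P\big(|v^\top(\hat\theta_\lambda-\theta^*)|\ge c\big)\ge\tfrac12.$$

On these designs the MLE needs a constant of order at least $m$, while Theorem 4.1 gives $1+O(m^{-1/2})$.

**Proposition 4.4 (Dependence on $B$).** *There is $c>0$ such that for every $B>0$ there is a design with $d=K=2$, $\lambda=1$ and $\xi\le2e^{-B/12}$ with the following property. If the MSE matrix of an estimator is at most $\Gamma\, I_\lambda(\theta^*)^{-1}$ for all $\theta^*\in\Theta$, then $\Gamma\ge cB^2$.*

Hence the coefficient $Ce^{CB}$ of $\xi$ cannot be replaced by $e^{o(B)}$. All proofs are in Appendix A.

## 5 The Estimator and Its Guarantees

Replace $\phi_{iq}$ by $x_{iq}=\lambda^{-1/2}(\phi_{iq}-K^{-1}\sum_r\phi_{ir})$ and $\theta^*$ by $\theta=\sqrt\lambda\,\theta^*$. This preserves the model, $B$, $\xi$ and all the claims. From now on,

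$$\lambda=1,\qquad\|\theta\|\le1,\qquad\sum_qx_{iq}=0,\qquad\|x_{iq}\|\le B,\qquad\|x_{iq}-x_{ir}\|\le B.$$

For a set $F$ of queries, put $G_F=I_d+K^{-1}\sum_{i\in F}\sum_qx_{iq}x_{iq}^\top$. Let $G=G_{[n]}=I_1(0)$.

Call $M\ge1$ **attainable** if for every $F\subseteq[n]$ some estimator based on the answers in $F$ has MSE matrix at most $M^2G_F^{-1}$ for all $\|\theta\|\le1$. We start from the zero estimator and repeatedly improve the attainable constant.

**Algorithm 1 (One refinement, in outline).**

- **Phase 1: Split.** Divide the queries into six folds, each with information comparable to that of the whole design.
- **Phase 2: Estimate each logit separately.** Use a different online estimator for each logit. These estimates are individually accurate, but their errors may be strongly correlated.
- **Phase 3: Correct the nonlinearity.** Combine them with two independent copies of the current estimator to estimate the expected sufficient statistic, one spectral band of $G$ at a time.
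- **Phase 4: Update.** Take a cross-fitted Newton step.

The exact formulas are (7), (9) and (11) in the appendix.

**Proposition 5.1 (Refinement).** *There is $A=Ce^{CB}\ge1$, with $C$ absolute, such that whenever $M$ is attainable:*

1. *$AM^{2/3}$ is attainable.*
2. *Some estimator satisfies $\hat\theta-\theta=I_1(\theta)^{-1}(S(\theta)-\theta)+R$ with $\mathbb E[RR^\top]\preceq A^2M^4\xi^2G^{-1}$ for all $\|\theta\|\le1$.*

Iterating part 1 drives $M$ toward $A^3$ from any starting value, which is why $n$ and $d$ disappear. Part 2 then gives the leading constant one.

## 6 Conclusion

Under a norm bound alone, the inverse regularized Fisher information is an achievable error matrix for every fixed preference design, up to a factor depending only on $B$. Achieving it requires correcting the bias of the MLE.

We have not optimized $C$ or tested the estimator numerically, and we do not treat queries that adapt to earlier answers. For large $B$, the best constant valid for all designs lies between $cB^2$ and $Ce^{CB}$. Its order remains open.

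## References

- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. ENS*.
- Brändén, P. (2018). Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255.
- Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Kayal, A. et al. (2025). Bayesian optimization from human feedback: near-optimal regret bounds. arXiv:2505.23673.
- Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.
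- Li, Y. and Xu, H. (2026). Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.
- Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? arXiv:2411.02909.
- Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II. *Ann. Math.*
- Meyer, Y. (1981). Remarques sur un théorème de J.-M. Bony. *Rend. Circ. Mat. Palermo*, Suppl. 1.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.*
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
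- Schacht, G., Sheebaelhamd, Z., De Santi, R., Mutný, M. and Krause, A. (2025). Efficient personalization of generative models via optimal experimental design. arXiv:2512.19057.
- Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*
- Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
- Zhang, Y., Han, Y., Shan, H., Blanchet, J. and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Appendix: Proofs

We use the normalization of Section 5. The notation $a\lesssim b$ means $a\le Ce^{CB}b$ for an absolute constant $C$, and likewise in the Loewner order. In particular, $B\lesssim1$. All bounds are uniform over $\|\theta\|\le1$.

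### A.1 Notation and Elementary Facts

**Arrays.** For $z\in\mathbb R^{n\times K}$, put $\|z\|^2=K^{-1}\sum_{i,q}z_{iq}^2$, and let $p_{i\cdot}(z)$ be the softmax of row $i$. Let $\mathcal Z$ be the set of arrays with entries in $[-B,B]$. On $\mathcal Z$ we have $e^{-2B}\le Kp_{iq}\le e^{2B}$.

Define $(Xu)_{iq}=x_{iq}^\top u$, so that $\|Xu\|^2=u^\top(G-I_d)u$. The true logits are $\eta=X\theta\in\mathcal Z$.

**Pairs.** Let $\nu$ give mass $1/(2K^2)$ to each triple $\alpha=(i,q,r)$. Put $x_\alpha=x_{iq}-x_{ir}$ and $z_\alpha=z_{iq}-z_{ir}$, and define

$$w_\alpha(z)=K^2p_{iq}(z)p_{ir}(z),\qquad\bar w_\alpha(z,z')=\int_0^1w_\alpha\big((1-\tau)z+\tau z'\big)\,d\tau.$$

These weights lie in $[e^{-4B},e^{4B}]$ on $\mathcal Z$. The pairwise formula for a covariance gives

$$I_1(\theta)=I_d+\int w_\alpha(\eta)x_\alpha x_\alpha^\top d\nu,\qquad G=I_d+\int x_\alpha x_\alpha^\top d\nu.\tag{1}$$

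Hence $G\lesssim I_1(\theta)\lesssim G$.

Let $\mu_F(z)=\sum_{i\in F}\sum_qp_{iq}(z)x_{iq}$. Its directional derivatives are sums of covariances, so the same formula gives

$$\mu_F(z')-\mu_F(z)=\int_Fx_\alpha\,\bar w_\alpha(z,z')\,(z'-z)_\alpha\,d\nu.\tag{2}$$

Here $\int_F$ restricts the integral to triples with $i\in F$.

**Smoothness.** Let $\pi_\alpha(s)=\frac13(\mathbf 1_{s=q}+\mathbf 1_{s=r}+1/K)$, a probability distribution on $[K]$. Give $\beta=(\alpha,s)$ the mass $\nu'(\beta)=\nu(\alpha)\pi_\alpha(s)$. Define

$$|z|_\alpha^2=\sum_s\pi_\alpha(s)z_{is}^2,\qquad|z|_\beta^2=|z|_\alpha^2+z_{is}^2.$$

Then $2\int|z|_\alpha^2d\nu=\int|z|_\beta^2d\nu'=\|z\|^2$. Differentiation gives

$$\partial w_\alpha/\partial z_{is}=w_\alpha\,(\mathbf 1_{s=q}+\mathbf 1_{s=r}-2p_{is})=\pi_\alpha(s)\,w'_\beta,$$

where $w'_\beta=w_\alpha\,(c_1-c_2Kp_{is})$ for numbers $c_1,c_2\in[0,6]$ depending only on $\beta$ and $K$. On $\mathcal Z$ we also have

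$$|Kp_{is}(z)-Kp_{is}(z')|\lesssim|z_{is}-z'_{is}|+K^{-1}\textstyle\sum_t|z_{it}-z'_{it}|.$$

Therefore, on $\mathcal Z$,

$$|w'_\beta|\lesssim1,\qquad|w_\alpha(z)-w_\alpha(z')|\lesssim|z-z'|_\alpha,\qquad|w'_\beta(z)-w'_\beta(z')|\lesssim|z-z'|_\beta.\tag{3}$$

**Norms of random quantities.** For a random element $U$ of $L^2(\nu)$ or $L^2(\nu')$, define the weak, strong and pointwise norms by

$$\|U\|_{\rm w}^2=\sup_{\|c\|\le1}\mathbb E\langle c,U\rangle^2,\qquad\|U\|_{\rm s}^2=\mathbb E\|U\|^2,\qquad\|U\|_{\rm p}^2=\max_j\mathbb E\,U_j^2.$$

The supremum is over deterministic $c$, and $\|U\|_{\rm w}\le\|U\|_{\rm s}$. If $U$ and $V$ are independent, their entrywise product satisfies

$$\|UV\|_\bullet\le\|U\|_\bullet\|V\|_{\rm p}\qquad\text{for }\bullet\in\{{\rm w,s,p}\}.\tag{4}$$

For the weak norm, conditioning on $V$ gives $\mathbb E\langle cV,U\rangle^2\le\|U\|_{\rm w}^2\,\mathbb E\|cV\|^2$. The other two cases hold entry by entry.

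For a random vector $u\in\mathbb R^d$, let $\|u\|_+$ be the least $M\ge0$ with $\mathbb E\,uu^\top\preceq M^2G^{-1}$. Let $\|u\|_-$ be the least $M\ge0$ with $\mathbb E\,uu^\top\preceq M^2G$. Both are norms, and $\|u\|_-\le\|u\|_+$. By (1) and duality,

$$\|(x_\alpha^\top u)_\alpha\|_{\rm w}\le\|u\|_+,\qquad\Big\|\int_Fx_\alpha U_\alpha\,d\nu\Big\|_-\le\|U\|_{\rm w}.\tag{5}$$

**Spectral truncation.** For $t\ge1$, let $P_t$ project onto the eigenspaces of $G$ with eigenvalue at least $t$. Thus $P_1=I_d$. Put

$$a^t=XP_t\theta\in\mathcal Z,\qquad\rho^t_{iq}=\|P_tx_{iq}\|_{G^{-1}},\qquad\varepsilon_t=\min(\xi,B/\sqrt t).$$

Each $\rho^t_{iq}$ is nonincreasing in $t$. Since $x_{iq}$ is an average of the differences $x_{iq}-x_{ir}$, we have $\rho^t_{iq}\le\varepsilon_t$. Also $\|\eta-a^t\|\le\sqrt{t-1}$.

### A.2 Splitting the Design

We use the following case of Brändén (2018, Theorems 1.3 and 1.4). If finitely many positive semidefinite matrices sum to the identity and each has trace at most $\epsilon$, then they can be divided into two groups, each of whose sums has operator norm at most $\frac12(1+\sqrt{2\epsilon})^2$.

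**Lemma A.1.** *The queries can be partitioned into folds $F_1,\dots,F_6$, possibly empty, with $G\lesssim G_{F_j}$ for every $j$.*

*Proof.* Write $\Sigma_F=G_F-I_d$ and $Q=\Sigma_{[n]}+100B^2I_d$. The matrices $Q^{-1/2}\Sigma_{\{i\}}Q^{-1/2}$ have trace at most $1/100$. Complete their sum to the identity with sufficiently small equal pieces of $100B^2Q^{-1}$.

Since $\frac12(1+\sqrt{0.02})^2<\frac23$, there is a partition $F,F^c$ with $\Sigma_F,\Sigma_{F^c}\preceq\frac23Q$. Subtracting from $\Sigma_{[n]}$ gives $\Sigma_{[n]}\preceq3\Sigma_F+200B^2I_d$. Thus $G\preceq(3+200B^2)G_F$, and the same holds for $F^c$. Three rounds of splitting give eight folds, which we merge into six. ∎

### A.3 Estimating One Direction

**Lemma A.2.** *For every design and every $v\in\mathbb R^d$, there is a statistic $\hat\psi(v)$ with $\mathbb E(\hat\psi(v)-v^\top\theta)^2\lesssim\|v\|_{G^{-1}}^2$.*

The statistic is nonlinear in $v$, so this lemma does not yet give a vector estimator.

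*Proof.* Take $\hat\psi(0)=0$, and otherwise rescale so that $\|v\|_{G^{-1}}=1$. Put $u=G^{-1}v$, $c=Xu$ and $p=p(\eta)$. Then $\|u\|^2+\|c\|^2=1$, $|c_{iq}|\le B$ and $\sum_qc_{iq}=0$. Consequently,

$$v^\top\theta=u^\top\theta+K^{-1}\sum_{i,q}c_{iq}\log p_{iq}.$$

**Step 1: The statistic.** Start from $\vartheta_1=0$. At query $i$, put $\hat p_{iq}=p_{iq}(X\vartheta_i)$ and

$$\gamma_i=\sum_r\big(|c_{iy_i}|+|c_{ir}|\big)\,\hat p_{ir}\,(x_{ir}-x_{iy_i}).$$

Let $\vartheta_{i+1}$ be the projection of $\vartheta_i-\gamma_i$ onto the unit ball. Define

$$\hat\psi=K^{-1}\sum_{i,q}c_{iq}\Big(\log\hat p_{iq}+\frac{\mathbf 1_{y_i=q}}{\hat p_{iq}}\Big).$$

With $t_{iq}=p_{iq}/\hat p_{iq}\in[e^{-4B},e^{4B}]$, we have

$$\hat\psi-v^\top\theta=-u^\top\theta+\sum_{i,q}c_{iq}\frac{\mathbf 1_{y_i=q}-p_{iq}}{K\hat p_{iq}}+\frac1K\sum_{i,q}c_{iq}(t_{iq}-1-\log t_{iq}).$$

The first term is at most one in absolute value. The second is a martingale with second moment $\lesssim\|c\|^2\le1$.

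**Step 2: The third term is controlled by the regret.** Let $\Delta_i=\mathbb E[\gamma_i^\top(\vartheta_i-\theta)\mid y_1,\dots,y_{i-1}]$. We drop the index $i$ from $c$, $x$, $t$ and $\hat p$. Since $(x_r-x_q)^\top(\vartheta_i-\theta)=\log t_q-\log t_r$, symmetrizing in $q$ and $r$ gives

$$\Delta_i=\frac12\sum_{q,r}(|c_q|+|c_r|)\,\hat p_q\hat p_r\,(t_q-t_r)(\log t_q-\log t_r)\ge0.$$

We use three inequalities:

- $0\le t-1-\log t\le(t-1)^2/t$.
- $(t_q-1)^2\le\sum_r\hat p_r(t_q-t_r)^2$, because $\sum_r\hat p_rt_r=1$.
- $(t_q-t_r)^2\le e^{4B}(t_q-t_r)(\log t_q-\log t_r)$.

Together with $1/K\lesssim\hat p_q$, they show that the third term is $\lesssim\sum_i\Delta_i$ in absolute value.

**Step 3: The regret is bounded.** Projection does not increase the distance to $\theta$, so

$$2\gamma_i^\top(\vartheta_i-\theta)\le\|\vartheta_i-\theta\|^2-\|\vartheta_{i+1}-\theta\|^2+\|\gamma_i\|^2.$$

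Summing over $i$ gives

$$0\le\sum_i\Delta_i\le\frac12+\frac12\sum_i\|\gamma_i\|^2+\sum_i\big(\Delta_i-\gamma_i^\top(\vartheta_i-\theta)\big).$$

Now $\|\gamma_i\|^2\lesssim Z_i:=c_{iy_i}^2+K^{-1}\sum_rc_{ir}^2$. The $Z_i$ are independent, lie in $[0,2B^2]$, and satisfy $\sum_i\mathbb EZ_i\lesssim1$. Hence $\mathbb E(\sum_iZ_i)^2\lesssim1$. The last sum in the display is a martingale with second moment at most $4\sum_i\mathbb E\|\gamma_i\|^2\lesssim1$. Thus $\mathbb E(\sum_i\Delta_i)^2\lesssim1$. ∎

Apply Lemma A.2 to a single fold, with $v=P_tx_{iq}$ for each $(i,q)$ of the whole design, and clip the results to $[-B,B]$. By Lemma A.1, any one fold then yields **logit estimates** $\hat a^t\in\mathcal Z$ with

$$\mathbb E(\hat a^t_{iq}-a^t_{iq})^2\lesssim(\rho^t_{iq})^2\qquad\text{for all }t,i,q.\tag{6}$$

We never assume independence among the estimates from one fold.

### A.4 Estimating the Weights

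**Lemma A.3.** *Fix $z^0\in\mathcal Z$ and $L,M\ge1$. Suppose that $\|\tilde\theta-\theta\|_+\lesssim M$, and that $\tilde\theta$ is independent of a family of logit estimates satisfying (6). From these and $z^0$ one can compute $W=(W_\alpha)$ with*

$$\|W-\bar w(z^0,a^L)\|_{\rm w}\lesssim M,\qquad\|W-\bar w(z^0,a^L)\|_{\rm p}\lesssim M\varepsilon_L.$$

*Proof.* **Step 1: Telescoping.** Put $g_\alpha(z)=\bar w_\alpha(z^0,z)$. Then $\partial g_\alpha/\partial z_{is}=\pi_\alpha(s)g'_\beta$, where

$$g'_\beta(z)=\int_0^1\tau\,w'_\beta\big((1-\tau)z^0+\tau z\big)\,d\tau.$$

This function obeys the same bounds (3) as $w'_\beta$.

For $k\ge0$, let $t_k=4^kL$, and write $a_k,\hat a_k,\rho_k$ for the arrays at $t=t_k$. Put

$$\Pi_k=P_{t_k}-P_{t_{k+1}},\qquad\delta_k=X\Pi_k\theta=a_k-a_{k+1},\qquad e_k=XP_{t_k}(\tilde\theta-\theta).$$

These vanish for large $k$, so all sums below are finite. Let

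$$m_k(\beta)=\int_0^1g'_\beta\big((1-\tau)a_{k+1}+\tau a_k\big)\,d\tau,$$

and define $\hat m_k$ in the same way from $\hat a_{k+1}$ and $\hat a_k$. Then

$$g_\alpha(a^L)=g_\alpha(0)+\sum_s\pi_\alpha(s)\sum_km_k(\alpha,s)(\delta_k)_{is}.$$

We set

$$W_\alpha=g_\alpha(0)+\sum_s\pi_\alpha(s)\sum_k\hat m_k(\alpha,s)(X\Pi_k\tilde\theta)_{is}.\tag{7}$$

Regard an array as a function of $\beta$ through its $(i,s)$ entry. This is a contraction into $L^2(\nu')$. We have $X\Pi_k\tilde\theta=\delta_k+e_k-e_{k+1}$. Summation by parts shows that $W-g(a^L)$ is the $\pi_\alpha$-average of $U_1+U_2+U_3$, where

$$U_1=m_0e_0,\qquad U_2=\sum_k(\hat m_k-m_k)(e_k-e_{k+1}),$$

$$U_3=\sum_k(\hat m_k-m_k)\delta_k+\sum_k(m_{k+1}-m_k)e_{k+1}.$$

Averaging increases neither the weak norm nor the pointwise norm, so it suffices to bound these three terms.

**Step 2: The first two terms.** The hypothesis on $\tilde\theta$ gives $\|e_k\|_{\rm w}\lesssim M$ and $\mathbb E(e_k)_{is}^2\lesssim M^2(\rho_k)_{is}^2$. In particular, $\|e_k\|_{\rm p}\lesssim M\varepsilon_L$. By (3) and (6),

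$$\big(\mathbb E(\hat m_k-m_k)(\beta)^2\big)^{1/2}\lesssim|\rho_k|_\beta\lesssim2^{-k}.$$

The factor $m_0$ is deterministic with $|m_0|\lesssim1$, and $\hat m_k$ is independent of $\tilde\theta$. By (4), both $U_1$ and $U_2$ have weak norm $\lesssim M$ and pointwise norm $\lesssim M\varepsilon_L$.

**Step 3: The third term.** By (3), $|(m_{k+1}-m_k)(\beta)|\lesssim|\delta_k|_\beta+|\delta_{k+1}|_\beta$. Since $\rho_{k+1}\le\rho_k$ entrywise, Minkowski's inequality gives

$$\big(\mathbb E\,U_3(\beta)^2\big)^{1/2}\lesssim M\sum_k|\rho_k|_\beta\,|\delta_k|_\beta.\tag{8}$$

For the pointwise bound, note that $|(\delta_k)_{iq}|\le\|\Pi_kx_{iq}\|\,\|\Pi_k\theta\|$. Orthogonality of the $\Pi_k$ and Cauchy–Schwarz give $\sum_k|\delta_k|_\beta\le\sqrt2B$. As $|\rho_k|_\beta\le\sqrt2\,\varepsilon_L$, we obtain $\|U_3\|_{\rm p}\lesssim M\varepsilon_L$.

For the weak bound, expand $x_{iq}$ in an eigenbasis of $G$. Every eigenvalue $\gamma$ satisfies $\sum_{k:t_k\le\gamma}t_k\le\frac43\gamma$. Hence

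$$\sum_kt_k(\rho_k)_{iq}^2\le\tfrac43B^2\qquad\text{for all }i,q.$$

On the other hand, $\|\delta_k\|^2\le4t_k\|\Pi_k\theta\|^2$, so $\sum_k\|\delta_k\|^2/t_k\le4$. Applying Cauchy–Schwarz in (8),

$$\|U_3\|_{\rm w}^2\le\|U_3\|_{\rm s}^2\lesssim M^2\int\Big(\sum_kt_k|\rho_k|_\beta^2\Big)\Big(\sum_k\frac{|\delta_k|_\beta^2}{t_k}\Big)d\nu'\lesssim M^2.\qquad∎$$

### A.5 Proof of Proposition 5.1

Fix $1\le\ell\le L$. Write $a=a^\ell$ and $b=a^L$, and define the deterministic quantities

$$D=\bar w(a,b),\qquad J=I_d+\int D_\alpha x_\alpha x_\alpha^\top d\nu,$$

$$\mathcal E=M^2\varepsilon_L+(M+\sqrt L)\,\varepsilon_\ell+(1+M\varepsilon_L)\sqrt{\ell-1}.$$

We construct an estimator with

$$\big\|\hat\theta-\theta-J^{-1}(S(\theta)-\theta)\big\|_+\lesssim\mathcal E,\tag{$*$}$$

and then choose $\ell$ and $L$.

**Step 1: Use of the folds.** Take the folds of Lemma A.1. They depend only on the design, so their answers are independent. Since $M$ is attainable, each fold supplies an estimator whose error has $\|\cdot\|_+\lesssim M$.

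- Fold 1 gives a logit estimate $\hat a$ of $a$.
- Fold 2 gives the logit estimates, and fold 3 the vector estimator, for Lemma A.3. We compute $W$ with $z^0=\hat a$. The lemma applies conditionally on fold 1, with constants that do not depend on $\hat a$.
- Fold 4 gives an estimator $\check\theta=\theta+u$ with $\|u\|_+\lesssim M$.
- Each fold $j\in\{5,6\}$ gives its own logit estimates of $a$ and $b$. Substituting them into $D$ and $J$ gives $\hat D_j$ and $\hat J_j$.

**Step 2: The expected sufficient statistic.** For a set $F$ of queries, put

$$\hat\mu_F=\mu_F(\hat a)+\int_Fx_\alpha W_\alpha(X\check\theta-\hat a)_\alpha\,d\nu.\tag{9}$$

Write $X\check\theta-\hat a=Xu+(\eta-a)+(a-\hat a)$. Apply (2) from $\hat a$ to $a$, and then from $a$ to $\eta$. This gives

$$\hat\mu_F-\mu_F(\eta)=\int_Fx_\alpha\big(D_\alpha x_\alpha^\top u+V_\alpha\big)\,d\nu,\tag{10}$$

where $V=V_1+V_2+V_3+V_4$. With each array $z$ evaluated as $z_\alpha$, the four terms are

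$$V_1=(W-D)\,Xu,\qquad V_2=\big(W-\bar w(a,\eta)\big)(\eta-a),$$

$$V_3=\big(W-\bar w(\hat a,b)\big)(a-\hat a),\qquad V_4=\big(\bar w(\hat a,b)-\bar w(\hat a,a)\big)(a-\hat a).$$

We bound them in turn.

- Lemma A.3, (3) and (6) give $\|W-D\|_{\rm p}\lesssim M\varepsilon_L+\varepsilon_\ell$. Since $W$ is independent of $u$, (4) and (5) give $\|V_1\|_{\rm w}\lesssim M^2\varepsilon_L+M\varepsilon_\ell$.
- The first factor of $V_2$ has pointwise norm $\lesssim1+M\varepsilon_L$. The second is deterministic, with $L^2(\nu)$ norm $\|\eta-a\|$. Thus $\|V_2\|_{\rm s}\lesssim(1+M\varepsilon_L)\sqrt{\ell-1}$.
- For deterministic $c$ with $\|c\|\le1$, condition on fold 1 and use the weak bound of Lemma A.3. This gives $\mathbb E\langle c,V_3\rangle^2\lesssim M^2\,\mathbb E\int c_\alpha^2(a-\hat a)_\alpha^2\,d\nu\lesssim M^2\varepsilon_\ell^2$.
- By (3), $|(V_4)_\alpha|\lesssim|a-b|_\alpha\,|(a-\hat a)_\alpha|$. Hence $\|V_4\|_{\rm s}\lesssim\|a-b\|\,\varepsilon_\ell\le\sqrt L\,\varepsilon_\ell$.

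Therefore $\|V\|_{\rm w}\lesssim\mathcal E$.

**Step 3: The Newton step.** Define

$$r_5=\sum_{i\notin F_5}x_{iy_i}-\hat\mu_{F_5^c}-\check\theta,\qquad r_6=\sum_{i\in F_5}x_{iy_i}-\hat\mu_{F_5},$$

$$\hat\theta=\check\theta+\hat J_5^{-1}r_5+\hat J_6^{-1}r_6.\tag{11}$$

The residual $r_j$ uses no answer from fold $j$, so it is independent of $\hat J_j$. By (10),

$$r_5+r_6=S(\theta)-\theta-Ju-\int x_\alpha V_\alpha\,d\nu.$$

It follows that

$$\hat\theta-\theta-J^{-1}(S(\theta)-\theta)=-J^{-1}\!\int x_\alpha V_\alpha\,d\nu+\sum_{j=5,6}(\hat J_j^{-1}-J^{-1})r_j.\tag{12}$$

Both $J$ and $\hat J_j$ dominate $e^{-4B}G$ for every outcome. By (5), the first term on the right of (12) has $\|\cdot\|_+\lesssim\mathcal E$.

The score of any subset of the queries is centered, with covariance at most $I(\theta)\lesssim G$. So (5) and (10) give $\|r_j\|_-\lesssim M+\mathcal E$. For a fixed vector $v$,

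$$(\hat J_j^{-1}-J^{-1})v=\hat J_j^{-1}\int x_\alpha(D-\hat D_j)_\alpha\,x_\alpha^\top J^{-1}v\,d\nu.$$

By (3) and (6), $\|\hat D_j-D\|_{\rm p}\lesssim\varepsilon_\ell$. Since $J^{-1}v$ is deterministic,

$$\mathbb E\|(\hat J_j^{-1}-J^{-1})v\|_G^2\lesssim\int\mathbb E(D-\hat D_j)_\alpha^2\,(x_\alpha^\top J^{-1}v)^2\,d\nu\lesssim\varepsilon_\ell^2\|v\|_{G^{-1}}^2.$$

Conditioning on $\hat J_j$ and using independence, we get

$$\mathbb E\big(v^\top(\hat J_j^{-1}-J^{-1})r_j\big)^2\lesssim(M+\mathcal E)^2\varepsilon_\ell^2\|v\|_{G^{-1}}^2.$$

As $M\varepsilon_\ell\le\mathcal E$ and $\varepsilon_\ell\le B$, the remaining terms of (12) also have $\|\cdot\|_+\lesssim\mathcal E$. This proves $(*)$.

**Step 4: The two choices of scale.** For part 1, take $\ell=M^{4/3}$ and $L=M^{8/3}$. Then $\varepsilon_\ell\le BM^{-2/3}$ and $\varepsilon_L\le BM^{-4/3}$, so $\mathcal E\lesssim M^{2/3}$. Also,

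$$\mathbb E(S(\theta)-\theta)(S(\theta)-\theta)^\top=I(\theta)+\theta\theta^\top\preceq I_1(\theta).\tag{13}$$

Hence $\|J^{-1}(S(\theta)-\theta)\|_+\lesssim1$, and $\|\hat\theta-\theta\|_+\lesssim M^{2/3}$.

Attainability passes to subsets of the queries, and $B$ remains valid for them. The same argument therefore applies to each nonempty $F\subseteq[n]$, with $G_F$ in place of $G$ and the same constants. For the empty set, use the zero estimator. This proves part 1.

For part 2, take $\ell=L=1$. Then $a=b=\eta$, so $J=I_1(\theta)$ by (1), and $\mathcal E\le3M^2\xi$. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* The zero estimator shows that $M_0=\|G\|^{1/2}$ is attainable. By Proposition 5.1, so is each $M_{j+1}=AM_j^{2/3}$. Since

$$\log(M_j/A^3)=(2/3)^j\log(M_0/A^3),$$

some $M_j$ is at most $2A^3$. Part 2 of the proposition now gives

$$\mathbb E[RR^\top]\lesssim\xi^2G^{-1}\lesssim\xi^2I_1(\theta)^{-1}.$$

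By (13), the linear term has second moment matrix at most $I_1(\theta)^{-1}$. Minkowski's inequality in each direction bounds the MSE matrix by $(1+A'\xi)^2I_1(\theta)^{-1}$, with $A'\lesssim1$. Finally, $\xi\le B$ gives $(1+A'\xi)^2\le1+(2A'+A'^2B)\xi$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 conditionally on the queries, with $\xi\le B$. It remains to bound $\mathbb E[I_1(\theta)^{-1}]$. Bounds of this kind are known for ridge regression (Mourtada and Rosasco, 2022), and we include a short proof.

Write $I_1(\theta)=I_d+\sum_{t\le T}N_t$. The episode matrices $N_t$ are independent and satisfy $0\preceq N_t\preceq hI_d$, with $h=HB^2$. For a fixed $Q\succeq I_d$, put $N=Q^{-1/2}N_tQ^{-1/2}\preceq hI_d$. Then

$$\mathbb E(I_d+N)^{-1}\preceq I_d-\frac{\mathbb EN}{1+h}\preceq\Big(I_d+\frac{\mathbb EN}{1+h}\Big)^{-1}.$$

Thus $\mathbb E(Q+N_t)^{-1}\preceq(Q+\mathbb EN_t/(1+h))^{-1}$. Replacing the episodes one at a time gives $\mathbb E[I_1(\theta)^{-1}]\preceq(1+h)(\mathbb EI_1(\theta))^{-1}$. ∎

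### A.7 Proofs of the Lower Bounds

For $K=2$, a query is specified by its feature difference $z$. The first alternative wins with probability $\sigma(z^\top\theta)$, where $\sigma$ is the logistic function.

*Proof of Proposition 4.3.* **Step 1: The design.** Let $e_0,\dots,e_{m^2}$ be the standard basis. Ask each query $e_0+e_j$, $j\ge1$, exactly $m$ times, and ask $e_0$ a further $N\ge m^3$ times. Take $\theta^*=-(\log2)e_0$, so that every winning probability is $1/3$. For every $u$,

$$u^\top I(0)u\ge u^\top I(\theta^*)u\ge\frac{2m}9\sum_{j\ge1}\big(u_0^2+(u_0+u_j)^2\big)\ge\frac{2m}{27}\|u\|^2.$$

This gives the stated bounds on $\xi^2$ and on $v^\top I_\lambda(\theta^*)^{-1}v$ for any unit vector $v$.

**Step 2: The limit in $N$.** Fix $m$ and let $N\to\infty$. Let $\bar y$ be the winning frequency on the query $e_0$. The likelihood equation for coordinate $0$ gives $|N(\sigma(\hat\theta_0)-\bar y)+\hat\theta_0|\le m^3$. Hence $\hat\theta_0\to-\log2$ almost surely.

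By their own likelihood equations, the other coordinates converge to independent copies $t_j$ of the solution $t$ of

$$m\big(f(t)-\tfrac13\big)+t=Y,\qquad f(t)=\frac{e^t}{e^t+2},$$

where $Y$ is a centered $\mathrm{Binomial}(m,1/3)$ variable.

**Step 3: The bias.** We always have $|Y|/(1+m/4)\le|t|\le m$. If $|Y|\le m/10$, then $|t|\le1$, and hence $|t|\le8|Y|/m$. By Hoeffding's inequality, $\mathbb P(|Y|>m/10)\le2e^{-m/50}$. Therefore $\mathbb Et^2\asymp1/m$ and $\mathbb E|t|^3=O(m^{-3/2})$.

Now $f'(0)=2/9$, $f''(0)=2/27$, and $f'''$ is bounded. Taking expectations in the equation for $t$ gives

$$0=\Big(1+\frac{2m}9\Big)\mathbb Et+\frac m{27}\,\mathbb Et^2+O(m^{-1/2}).$$

So $\mathbb Et\le-3c/m$ for some absolute $c>0$ and all large $m$.

Take $v=m^{-1}\sum_{j\ge1}e_j$. The limiting error $m^{-1}\sum_jt_j$ has mean at most $-3c$ and variance $O(1/m)$. By Chebyshev's inequality, it is below $-2c$ with probability at least $3/4$ for large $m$. A sufficiently large $N$ completes the proof. ∎

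*Proof of Proposition 4.4.* Put $k=B/6$. Ask each of $z_\pm=4k(1,\mp1)$ exactly $\lceil e^k\rceil$ times, and ask $z_0=4k(1,0)$ exactly $\lceil e^{2k}\rceil$ times. Each of these vectors $z$ has norm at most $B$ and satisfies $I(0)\succeq\frac14e^kzz^\top$. Hence $\xi^2\le4e^{-k}$.

Under $\theta^\pm=(\frac12,\pm\frac14)$, the logits of $z_\pm$, $z_0$ and $z_\mp$ are $k$, $2k$ and $3k$. Since $\sigma(t)\ge\exp(-e^{-t})$, the outcome in which the first alternative always wins has probability at least $e^{-6}$ under both parameters.

For $t\ge0$ we have $\sigma'(t)\ge e^{-t}/4$. Therefore $I(\theta^\pm)\succeq\frac14(z_\pm z_\pm^\top+z_0z_0^\top)$. The vector $v=(0,4k)=\pm(z_0-z_\pm)$ thus satisfies $\|v\|_{I_\lambda(\theta^\pm)^{-1}}\le4$, while $v^\top\theta^\pm=\pm k$.

On the common outcome above, any estimate of $v^\top\theta$ has squared error at least $k^2$ on average over the two signs. Hence $16\Gamma\ge e^{-6}k^2$. ∎
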